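# THE EFFICIENCY OF CONVEX M-METHODS IN MULTIVARIATE LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

We determine how efficient an M-estimator with a convex loss can be in the linear model with $p$ responses. The error density is assumed positive and locally Lipschitz, with finite Fisher information; neither symmetry nor moments are required. The minimal limits of asymptotic covariance matrices are shown to be given by scores which are convex gradients stage by stage. For a single linear combination of the responses this yields a max-min formula for the smallest variance. For $p\ge2$ a smallest covariance matrix exists, even as a limit, if and only if the density is log-concave. The best monotone coordinatewise and Maronna-type estimators are admissible among convex M-estimators under independent and elliptical errors, respectively, yet they can be far from optimal for a given hypothesis. For instance, with independent coordinates one convex loss can estimate $p-1$ columns of the parameter matrix with efficiency arbitrarily close to one. For bounded designs with an intercept, the bounds for single combinations and for total variance of the slopes are attained without knowledge of the density.

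AMS Subject classifications: 62H12, 62H15, 62F35, 62E20.

Key words and phrases: Asymptotic efficiency, convex loss, isotonic projection, log-concavity, robust multivariate analysis of variance.

## 1. INTRODUCTION

Our setting is the model

$$Y=X\beta+\mathcal E, \tag{1.1}$$

in which $Y$ $(n\times p)$ is observed, $X$ $(n\times r)$ is a known design, $\beta$ $(r\times p)$ is unknown, and the rows of $\mathcal E$ are independent with common density $f$. The hypotheses of interest are

$$H:\ C\beta U=K, \tag{1.2}$$

with $C$ $(c\times r)$ of rank $c$ and $U$ $(p\times u)$ of rank $u$.

Singer and Sen (1983) developed estimators and tests for this problem from two kinds of M-estimating equations. One treats each response separately. The other, following Maronna (1976), weights each residual vector according to its Mahalanobis length, and was analysed under elliptical symmetry. With nondecreasing score functions both minimize a convex loss, and Bai, Rao and Wu (1992) obtained the limit theory for general convex losses. These results give the covariance matrix of a chosen procedure. They do not say which loss to choose, or how much is lost by insisting on convexity. Without that requirement the Fisher bound can be reached adaptively (see Bickel, 1982), but convexity rules out spurious local minima.

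For one response the question was settled by Feng, Kao, Xu and Samworth (2024). The best monotone score is the $L^2(f)$ projection of the likelihood score on the monotone functions. Its squared norm, the antitonic information, replaces Fisher information for convex M-estimators, and the bound can be attained from the data. For several responses, efficiencies have been obtained for particular procedures, such as the transport-based ones of Hallin, Hlubinka and Hudecová (2020) and Ding, Jiang, Li and Xue (2026). We know of no earlier sharp bound over all convex losses when $p\geq2$ and $f$ is not log-concave.

One might expect an antitonic information matrix, attained by a coordinatewise loss under independence and by a Maronna-type loss under elliptical symmetry. We prove that, for positive locally Lipschitz densities with finite Fisher information, no such matrix exists outside the log-concave case, and we find what takes its place.

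Section 2 contains the definitions and assumptions.

In section 3 we describe the efficiency frontier of convex M-estimators, compute the exact bound for $u=1$, and characterize the densities with a uniformly best convex loss. We also show that convex losses can reproduce influence functions which are not monotone.

In section 4 we identify the sense in which the coordinatewise and Maronna-type estimators are optimal, and measure how far they can be improved.

In section 5 we construct a convex loss from the data. All efficiency statements concern first-order asymptotics as $n\to\infty$ with $p$ and $r$ fixed.

We use the following conventions:

i) $y_k$, $x_k$ and $\varepsilon_k$ are the rows of $Y$, $X$ and $\mathcal E$, written as columns, and $\varepsilon$ is a generic error vector;

ii) $L^2=L^2(f)$ has norm $\|\cdot\|$, $Eh$ means $Eh(\varepsilon)$, $|\cdot|$ is the Euclidean norm, $e_1,\dots,e_p$ is the standard basis, and $\preceq$ is the Loewner order;

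iii) $\partial_v$ is the distributional derivative along $v$, and to mollify is to convolve with a smooth probability density of small compact support.

## 2. DEFINITIONS AND ASSUMPTIONS

An M-estimator with loss $\rho:R^p\to R$ is a matrix $\hat\beta$ minimizing $\sum_k\rho(y_k-b^Tx_k)$ over $b$. The coordinatewise and Maronna-type estimators correspond to

$$\rho(z)=\sum_{j=1}^p\rho_j(z_j)\qquad\text{and}\qquad \rho(z)=\rho_0\{(z^T\Sigma^{-1}z)^{1/2}\}.$$

The following assumptions are in force throughout.

A. The density $f$ is positive and locally Lipschitz, and $s=-\nabla f/f$ has components in $L^2$.

B. The rows $x_1,x_2,\dots$ form a fixed sequence, and $n^{-1}X^TX\to V$, a positive definite (p.d.) matrix.

The Fisher information $\mathcal I=Ess^T$ is p.d., since a density cannot be constant along a direction. For $h\in L^2$ write $Th=E(hs)\in R^p$. For $v\neq0$ let

$$\mathcal M_v=\{h\in L^2:\ \partial_vh\ge0\}.$$

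This closed convex cone consists of the functions having a version that is nondecreasing on almost every line with direction $v$. For $h\in\mathcal M_v$,

$$v^TTh=\int f\,d(\partial_vh)\ \ge 0. \tag{2.1}$$

To see this, integrate by parts against $f(z)\chi(z/R)$, where $\chi$ is a smooth radially decreasing cutoff, and let $R\to\infty$. The term containing $\nabla\chi$ is $O(E|h|/R)$. In particular $v^TTh=0$ when $h$ is constant along $v$, and $Es=0$.

A *score* is a map $\psi:R^p\to R^p$ with components in $L^2$, with $E\psi=0$, and with $W=E\psi s^T$ nonsingular. Its influence function is $W^{-1}\psi$, and we put

$$\Omega(\psi)=W^{-1}\Phi W^{-T},\qquad \Phi=E\psi\psi^T.$$

This matrix is continuous under $L^2$ convergence of scores, and is unchanged when $\psi$ is multiplied by a nonsingular matrix. It satisfies

$$\Omega(\psi)-\mathcal I^{-1}=\operatorname{Cov}(W^{-1}\psi-\mathcal I^{-1}s). \tag{2.2}$$

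If some $u$ components of $\psi$ form a vector $h$ with $Ehs^T=U^T$, then $U^TW^{-1}\psi=h$, so that

$$U^T\Omega(\psi)U=Ehh^T. \tag{2.3}$$

We consider three classes.

C1. A *convex loss* is a finite convex function $\rho$ whose gradient is a score. We write $\Omega(\rho)=\Omega(\nabla\rho)$. The centring $E\nabla\rho=0$ can always be arranged by subtracting a linear function.

C2. A *smooth loss* is an infinitely differentiable convex loss whose derivatives of each positive order are bounded. In particular its influence function is bounded.

C3. A score is *stagewise* if there are linear coordinates on $R^p$, divided into blocks $z_{(1)},\dots,z_{(m)}$, and a matching division of $\psi$, such that almost everywhere

$$\psi_{(j)}=\nabla_{z_{(j)}}G_j(z_{(1)},\dots,z_{(j)}),\qquad j=1,\dots,m,$$

where $G_j$ is finite, Borel, and convex in its last block. No convexity or smoothness in the earlier blocks is required.

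A stagewise score corresponds to solving $m$ convex problems in turn, each using the residuals of the earlier ones. In its own coordinates, the argument for (2.1) shows that $W$ is block lower triangular, with symmetric p.d. diagonal blocks $\int f\,d(\nabla_{z_{(j)}}\psi_{(j)})$. For a convex loss, $W=\int f\,d(\nabla^2\rho)$ is symmetric and p.d. All three classes are preserved by a change of coordinates $z\mapsto Lz$, which turns $\Omega$ into $L\Omega L^T$.

We shall often complete a score with the following bounded functions. If $v_1,\dots,v_p$ is a basis and $z=\sum_l t_l(z)v_l$, set

$$\kappa_l=\frac{\arctan t_l-E\arctan t_l}{E(1+t_l^2)^{-1}},\qquad\text{so that}\quad v_i^TT\kappa_l=\delta_{il}. \tag{2.4}$$

For a smooth loss, the theorem of Bai, Rao and Wu (1992) applies under B: the matrix $n^{1/2}(\hat\beta-\beta)$, read by rows, converges in law to $N\{0,V^{-1}\otimes\Omega(\rho)\}$. The Lawley–Hotelling statistic for (1.2) is then asymptotically $\chi^2_{cu}$. Under $C\beta U-K=n^{-1/2}\Delta$ its noncentrality is

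$$\operatorname{tr}\{\Delta^T(CV^{-1}C^T)^{-1}\Delta\,(U^T\Omega U)^{-1}\}. \tag{2.5}$$

Both estimation and testing are therefore governed by $\Omega$. We study the set

$$\mathcal A=\text{closure of }\{\Omega(\rho):\rho\text{ a convex loss}\},$$

and call $a^T\mathcal I^{-1}a/a^T\Omega a$ the efficiency for the combination $a\ne0$.

## 3. EFFICIENCY BOUNDS FOR CONVEX M-ESTIMATORS

The basic result identifies the lower frontier of $\mathcal A$. It is proved in appendix A.

**THEOREM 3.1.** Under assumption A:

i) for every stagewise score $\psi$ there are smooth losses $\rho_\nu$ with $\Omega(\rho_\nu)\to\Omega(\psi)$;

ii) for every $\Omega\in\mathcal A$ there is a stagewise score $\psi$ with $\Omega(\psi)\preceq\Omega$.

Thus convex losses, smooth losses and stagewise scores give the same infimum for every continuous nondecreasing function of $\Omega$. For the trace and the determinant, minimizing sequences are bounded by (2.2), so a stagewise score attains the infimum. The proof of (i) gives widely separated weights to the blocks. Carlier, Galichon and Santambrogio (2010) used such weights to obtain triangular maps as limits of optimal transport maps.

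For $u=1$ the bound is explicit. Let $\sigma^2(a)=\inf a^T\Omega(\rho)a$, the infimum being over convex losses. Let $\Pi_v$ be the $L^2$ projection on $\mathcal M_v$, that is, isotonic regression with weight $f$ on each line with direction $v$.

**THEOREM 3.2.** Under assumption A, for every $a\ne0$,

$$\frac1{\sigma^2(a)}=\sup_{v:\ a^Tv>0}\ \ \min_{\lambda:\ a^T\lambda=1}\ \|\Pi_v(\lambda^Ts)\|^2. \tag{3.1}$$

*Proof:* Define $\phi_v(b)=\inf\{\|h\|^2:h\in\mathcal M_v,\ Th=b\}$. Given a convex loss, put $v=W^{-1}a$ and $h=v^T\nabla\rho$. Then $a^Tv>0$, $h\in\mathcal M_v$, $Th=a$ and $\|h\|^2=a^T\Omega(\rho)a$.

Conversely, let $a^Tv>0$, $h\in\mathcal M_v$ and $Th=a$. Choose a basis with $v_p=v$. Then $(\kappa_1,\dots,\kappa_{p-1},h-Eh)$ is a stagewise score, because in this basis its matrix $W$ is triangular with diagonal $1,\dots,1,a^Tv$. Theorem 3.1 and (2.3) give $\sigma^2(a)\le\|h\|^2$. Hence

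$$\sigma^2(a)=\inf_{a^Tv>0}\phi_v(a). \tag{3.2}$$

The function $\phi_v$ is convex, and by (2.4) it is finite on $\{b:b^Tv\ge0\}$. It therefore has a subgradient at $a$. Since $\mathcal M_v$ is a closed convex cone,

$$\sup_{h\in\mathcal M_v}\{2\lambda^TTh-\|h\|^2\}=\|\Pi_v(\lambda^Ts)\|^2 .$$

Conjugate duality now gives $\phi_v(a)=\max_\lambda\{2a^T\lambda-\|\Pi_v(\lambda^Ts)\|^2\}$. This value is positive, so a maximizer has $a^T\lambda>0$. Maximizing over the length of $\lambda$ yields (3.1). ∎

Deleting $\Pi_v$ from (3.1) gives the Fisher bound $1/a^T\mathcal I^{-1}a$. For $p=1$ the formula gives the antitonic information, and a best convex loss always exists. The next theorem, proved in appendix B, shows that this is peculiar to one dimension.

**THEOREM 3.3.** Suppose that A holds and $p\ge2$. Then $\mathcal A$ has a least element for $\preceq$ if and only if $f$ is log-concave. In that case the least element is $\mathcal I^{-1}$.

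So if $f$ is not log-concave, no convex loss maximizes the local power (2.5) for all $U$, and no sequence of them does so in the limit. The best loss depends on the hypothesis.

As $v$ becomes orthogonal to $a$, the monotonicity constraint in (3.2) can disappear altogether. The following theorem, proved in appendix A, makes this precise for any $u<p$.

**THEOREM 3.4.** Suppose that A holds and $1\le u<p$. Let $h_1,\dots,h_u\in L^2$ have mean zero, and let $h_j$ depend only on the first $p-u+j-1$ coordinates. If $U=(Th_1,\dots,Th_u)$ has rank $u$, there are smooth losses with

$$U^T\Omega(\rho_\nu)U\to Ehh^T.$$

**COROLLARY 3.5.** Under assumption A:

i) if $u\le p/2$, smooth losses estimate the first $u$ columns of $\beta$ with asymptotic covariance arbitrarily close to the Fisher bound based on the first $p-u$ responses;

ii) $\sigma^2(a)=a^T\mathcal I^{-1}a$ if and only if $a^T\mathcal I^{-1}s\in\mathcal M_v$ for some $v\neq0$.

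*Proof:* For (i), let $\bar s$ be the conditional expectation of $(s_1,\dots,s_{p-u})^T$ given the first $p-u$ coordinates. This is their likelihood score, and its covariance $\bar{\mathcal I}$ is nonsingular by (2.4). Take for $h$ the first $u$ components of $\bar{\mathcal I}^{-1}\bar s$, so that $Th_j=e_j$.

For (ii), put $h=a^T\mathcal I^{-1}s$ and suppose that $h\in\mathcal M_v$. If $a^Tv>0$, use (3.2). Otherwise (2.1) shows that $h$ is constant along $v$, and Theorem 3.4 applies with $u=1$ in a basis ending with $v$.

Conversely, if the bounds agree, there are unit vectors $v_\nu$ and $h_\nu\in\mathcal M_{v_\nu}$ with $Th_\nu=a$ and $\|h_\nu-h\|^2=\|h_\nu\|^2-\|h\|^2\to0$. Any limit point $v$ of $v_\nu$ has $\partial_vh\ge0$. ∎

By (i), adjoining $p$ artificial normal responses lets a convex M-estimator approach full efficiency for all the original ones. In effect the loss uses the spare columns of $\beta$ to carry a Newton correction, as in the one-step estimators of Bickel (1975). These losses may be badly conditioned, and Theorem 3.4 gives no control of the variances of the remaining columns.

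## 4. OPTIMALITY PROPERTIES OF THE COORDINATEWISE AND MARONNA-TYPE M-ESTIMATORS

Each type has a natural error model and a best monotone score under it.

*Independent coordinates.* Let $\psi_j^*$ be the projection of $s_j$ on the nondecreasing functions of $z_j$, and let $i_j^*=\|\psi_j^*\|^2=E\psi^*_js_j$. The coordinatewise estimator with these scores has influence function $g^*=(\psi_j^*/i_j^*)_{j\le p}$ and covariance $\Omega^*=\operatorname{diag}(1/i_j^*)$.

*Elliptical symmetry about the origin.* In coordinates with $\Sigma=I$, write $s(z)=s_0(|z|)z/|z|$. Let $\psi_0^*$ be the projection of $s_0$ on the nonnegative nondecreasing functions of $|z|$, and let $i^*=\|\psi_0^*\|^2/p$. The Maronna-type estimator with this score has $g^*(z)=\psi_0^*(|z|)z/(i^*|z|)$. In the original coordinates $\Omega^*=\Sigma/i^*$.

The projections are nonzero, as (2.1) shows when applied to $\arctan z_j$ and to the components of $z(1+|z|^2)^{-1/2}$.

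**THEOREM 4.1.** Suppose that A holds and that $f$ belongs to one of these two models. Every convex loss, with influence function $g=W^{-1}\nabla\rho$, satisfies

$$\operatorname{tr}[W\{\Omega(\rho)-\Omega^*\}]\ \ge\ E(g-g^*)^TW(g-g^*). \tag{4.1}$$

Consequently:

i) $\Omega(\rho)\preceq\Omega^*$ only if $g=g^*$. If $f$ is elliptical, or has independent and identically distributed coordinates, $g^*$ is the unique influence function of a convex loss that maximizes the minimum efficiency over $a$.

ii) If $f$ is elliptical and not log-concave, and $p\ge2$, then $\sigma^2(a)<a^T\Omega^*a$ for every $a\ne0$.

iii) If the coordinates are independent and $p\ge2$, one smooth loss can estimate any chosen $p-1$ columns of $\beta$ with asymptotic covariance arbitrarily close to the Fisher bound. This is possible for all $p$ columns only if $f$ is log-concave.

*Proof:* Put $\psi=\nabla\rho$. We use the fact that the projection $\eta^*$ of $\eta$ on a closed convex cone satisfies $E\{h(\eta^*-\eta)\}\ge0$ for every $h$ in the cone.

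Under independence, the conditional expectation of $\psi_j$ given the $j$th coordinate is nondecreasing. Hence $E\psi_j\psi_j^*\ge E\psi_js_j=W_{jj}$.

Under elliptical symmetry we may take $\Sigma=I$, since (4.1) is invariant. The conditional expectation of $\psi(\varepsilon)^T\varepsilon/|\varepsilon|$ given $|\varepsilon|=t$ is the derivative of the spherical mean of $\rho$. That mean is an even convex function of $t$, so its derivative is nonnegative and nondecreasing for $t>0$. Hence $i^*E\psi^Tg^*\ge E\psi^Ts=\operatorname{tr}W$.

In both cases $Eg^TWg^*=E\psi^Tg^*\ge\operatorname{tr}(W\Omega^*)$, and expanding the right side of (4.1) proves it.

Part (i) follows because $W$ is p.d. and, in the two cases named, $\Omega^*$ is proportional to $\mathcal I^{-1}$. For (ii), take $\Sigma=I$, so that $\sigma^2(a)/|a|^2$ is constant. Equality for one $a$ would make $\Omega^*$ the least element of $\mathcal A$, contrary to Theorem 3.3. For (iii), apply Theorem 3.4 with $u=p-1$ and $h_j=s_j/\|s_j\|^2$. The last assertion follows from (2.2) and Theorem 3.3. ∎

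The gap in (ii) is appreciable already for the bivariate Cauchy density, $f(z)\propto(1+|z|^2)^{-3/2}$. With $w=|z|(1+|z|^2)^{-1/2}$ we have $s_0=3w(1-w^2)^{1/2}$. Its projection is constant beyond $w=(\sqrt3-1)/2$, which gives the best convex Maronna-type efficiency as

$$1+5(3/4)^{3/4}-6(3/4)^{5/4}\approx0.842 .$$

Given $z_2$, on the other hand, $w=z_1(1+|z|^2)^{-1/2}$ is uniform on $(-1,1)$, and $s_1$ is proportional to $w(1-w^2)^{1/2}$. The projection $\Pi_{e_1}s_1$ truncates $w$ at $\pm1/2$, retains $31/32$ of the squared norm, and is orthogonal to $s_2$. So convex losses approach an efficiency of at least $31/32\approx0.969$ for any one combination.

With more responses the gain extends to almost all combinations at once.

**THEOREM 4.2.** Let $\varepsilon=\tau Z$, where $Z\sim N_p(0,\Sigma)$ and $\tau>0$ is independent of $Z$, with $\omega_j=E\tau^{-j}<\infty$ for all $j\ge1$. Then $\mathcal I^{-1}\succeq\Sigma/\omega_2$, and:

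i) every convex Maronna-type loss based on $\Sigma$ has $\Omega\succeq\Sigma/\omega_1^2$;

ii) if $d=p-u\ge5$, then for every $U$ of rank $u$ there are smooth losses with

$$U^T\Omega(\rho_\nu)U\to\frac{d-2}{d-4}\cdot\frac{U^T\Sigma U}{\omega_2};$$

iii) for a fixed law of $\tau$, the infimum of $p^{-1}\operatorname{tr}\{\Sigma^{-1}\Omega(\rho)\}$ over convex losses tends to $1/\omega_2$ as $p\to\infty$.

*Proof:* Take $\Sigma=I$. The density is positive and smooth, with $s(\varepsilon)=E(Z/\tau\mid\varepsilon)$. Thus A holds and $\mathcal I\preceq\omega_2I$.

For the score $\psi_0(|z|)z/|z|$, the matrices $\Phi$ and $W$ are $I$ multiplied by $\|\psi_0\|^2/p$ and $E\{\psi_0(\tau|Z|)|Z|/\tau\}/p$. Given $Z$, the factor $\psi_0(\tau|Z|)$ is nondecreasing in $\tau$ and $1/\tau$ is decreasing. By the inequalities of Chebyshev and Cauchy–Schwarz, the second multiplier is at most $\omega_1\|\psi_0\|p^{-1/2}$. This proves (i).

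For (ii), rotate and change the basis of the column space of $U$ so that $U$ selects the last $u$ coordinates. Write $z=(w,t)\in R^d\times R^u$ and use the stagewise score $(w/|w|,\ t/|w|^2)$. Its second block $h$ satisfies

$$Ehs^T=\frac{\omega_2}{d-2}\,(0,\ I),\qquad Ehh^T=\frac{\omega_2}{(d-2)(d-4)}\,I .$$

Theorem 3.1 and (2.3) give (ii).

For the same score, each of the first $d$ diagonal entries of $\Omega$ equals $d/(\omega_1E\chi_d)^2\le\pi/(2\omega_1^2)$. Taking $d=\lceil p^{1/2}\rceil$ gives the upper bound in (iii), and (2.2) gives the lower one. ∎

For multivariate Cauchy errors $\omega_1^2/\omega_2=2/\pi$. As $p\to\infty$, the total variance of the best convex Maronna-type estimator therefore exceeds the convex optimum by a factor of at least $\pi/2$ in the limit. An error law may be spherical while every nearly optimal convex loss fails to be so.

## 5. ESTIMATION AND TESTING WHEN THE DENSITY IS UNKNOWN

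Fix a nonnegative definite matrix $\Gamma$, for instance $aa^T$ or $UU^T$. We choose a loss on a small initial part of the sample, as in Bickel (1982). Let $\varrho_1,\varrho_2,\dots$ enumerate the convex functions $\delta\log\sum_{i\le N}\exp\{(b_i^Tz+c_i)/\delta\}$ with $N$ finite, $\delta>0$ and all parameters rational. Put $n'=\lceil n^{1/2}\rceil$ and $\ell=\log n$.

1. Fit the first $n'$ observations with the loss $(1+|z|^2)^{1/2}$, and compute their residuals.
2. For each $j\le\ell$ such that the derivatives of $\varrho_j$ of orders one to three are bounded by $\ell$, compute over these residuals the mean $\hat m_j$ and covariance $\hat\Phi_j$ of $\nabla\varrho_j$, and the mean $\hat W_j$ of $\nabla^2\varrho_j$.
3. Retain the $j$ with $\hat W_j,\hat\Phi_j\succeq\ell^{-1}I$. Among them let $\hat\jmath$ minimize $\operatorname{tr}(\Gamma\hat\Omega_j)$, where $\hat\Omega_j=\hat W_j^{-1}\hat\Phi_j\hat W_j^{-1}$. Put $\hat\Omega=\hat\Omega_{\hat\jmath}$.
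4. Let $\hat\beta$ be the M-estimator from the other $n-n'$ observations, with the convex loss $\hat\rho(z)=\varrho_{\hat\jmath}(z)-\hat m_{\hat\jmath}^Tz$.

If a step cannot be carried out, the estimators are defined arbitrarily. The following theorem is proved in appendix C.

**THEOREM 5.1.** Suppose that A and B hold, that the $x_k$ are bounded and have first entry 1, and that the first column of $C$ is zero. Then

$$\operatorname{tr}(\Gamma\hat\Omega)\to\inf_{\Omega\in\mathcal A}\operatorname{tr}(\Gamma\Omega)\quad\text{in probability},$$

and for every $U$ of rank $u$ the matrix

$$n^{1/2}(CV^{-1}C^T)^{-1/2}\,C(\hat\beta-\beta)U\,(U^T\hat\Omega U)^{-1/2} \tag{5.1}$$

converges in law to a matrix of independent standard normal variables.

The procedure is regression equivariant. With $U=a$ and $\Gamma=aa^T$, the test based on (5.1) therefore has a $\chi^2_c$ null limit and local noncentrality $\Delta^T(CV^{-1}C^T)^{-1}\Delta/\sigma^2(a)$. This is the supremum of (2.5) over all convex losses.

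## APPENDIX A

The following lemma turns convexity in some of the variables into joint convexity.

**LEMMA A1.** Let $P$ be an absolutely continuous law for $(w,t)\in R^d\times R^u$, with $d\ge0$. Let $G(w,t)$ be finite, Borel and convex in $t$, with $g=\nabla_tG\in L^2(P)$. Then $g$ is an $L^2(P)$ limit of partial gradients $\nabla_t\rho$, where $\rho$ is jointly convex and infinitely differentiable, with bounded derivatives of each positive order.

*Proof:* We make four successive approximations.

*Step 1:* Subtract $G(w,0)$, so that $G(w,0)=0$. Let $S_R=\{w:\sup_{|t|\le1}G(w,t)\le R\}$; these sets increase to $R^d$. Define

$$G_R(w,t)=\inf_{t'}\{G(w,t')+R|t-t'|\}\quad\text{for }w\in S_R,$$

and $G_R=0$ otherwise. For $w\in S_R$ the subgradients of $G(w,\cdot)$ at $0$ have length at most $R$. Hence $G_R$ is finite, Borel, convex and $R$-Lipschitz in $t$, and it vanishes at $t=0$.

At a point with $w\in S_R$ and $|g|\le R$, the function $G_R(w,\cdot)$ lies between $G(w,\cdot)$ and its tangent plane at that point, so $\nabla_tG_R=g$ there. Almost everywhere else $|\nabla_tG_R|\le|g|$. By dominated convergence $\nabla_tG_R\to g$ in $L^2(P)$. Fix a large $R$.

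*Step 2:* Mollify $G_R$ in all variables at scale $\delta<1$, and add $\delta(1+|t|^2)^{1/2}$. The result $\tilde G$ is smooth, with $\nabla_t^2\tilde G$ p.d. and $|\nabla_t\tilde G|\le R+1$. As $\delta\to0$, $\nabla_t\tilde G\to\nabla_tG_R$ almost everywhere, and hence in $L^2(P)$. Fix a small $\delta$.

*Step 3:* Choose a closed ball $D$ for which $(R+1)^2P(D^c)$ is small. On $D$ the Hessian of $\tilde G$ is bounded and its $t$-block is uniformly p.d. By the Schur complement criterion, $\tilde G+M|w|^2$ is convex on $D$ for large $M$.

Let $\bar G$ be the supremum of its tangent planes at points of $D$. Then $\bar G$ is convex and Lipschitz on the whole space, and $\nabla_t\bar G=\nabla_t\tilde G$ inside $D$. Moreover $\bar G$ is $(R+1)$-Lipschitz in $t$, whatever the value of $M$. The $L^2(P)$ error in this step is thus at most $2(R+1)P(D^c)^{1/2}$.

*Step 4:* Mollify $\bar G$. The resulting functions have the required properties, and their gradients converge boundedly and almost everywhere to $\nabla\bar G$. ∎

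*Proof of Theorem 3.1(i).* Work in the coordinates of C3. By Lemma A1 there are smooth convex functions $\rho_j(z_{(1)},\dots,z_{(j)})$, with bounded derivatives of each positive order, such that $\nabla_{z_{(j)}}\rho_j$ is as close as we wish to $\psi_{(j)}$ in $L^2$. The function $\rho=\sum_jM^{m-j}\rho_j$ is convex, and uniformly in $z$,

$$M^{j-m}\nabla_{z_{(j)}}\rho=\nabla_{z_{(j)}}\rho_j+O(M^{-1}).$$

Centre $\nabla\rho$ by subtracting a linear function from $\rho$. For large $M$, the product of a nonsingular matrix and $\nabla\rho$ is then arbitrarily close to $\psi$ in $L^2$. So $\rho$ is a smooth loss, and $\Omega(\rho)$ is arbitrarily close to $\Omega(\psi)$. ∎

*Proof of Theorem 3.1(ii).* Let $\Omega(\rho_\nu)\to\Omega$. We pass to subsequences freely.

*Step 1:* The influence functions $g_\nu=W_\nu^{-1}\nabla\rho_\nu$ are bounded in $L^2$, so they converge weakly to some $g$. This limit has $Eg=0$, $Egs^T=I$ and $Egg^T\preceq\Omega$.

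Write $W_\nu=O_\nu\operatorname{diag}(b_{\nu1},\dots,b_{\nu p})O_\nu^T$, with $O_\nu$ orthogonal and $b_{\nu1}\ge\dots\ge b_{\nu p}>0$. We may assume that $O_\nu\to O$ and that $b_{\nu l}/b_{\nu i}$ converges for all $l>i$. Put $i$ and $l$ in the same block when this limit is positive.

*Step 2:* The maps $\gamma_\nu(z)=O_\nu^Tg_\nu(O_\nu z)$ converge as distributions to $\gamma(z)=O^Tg(Oz)$. Let $H_\nu$ be the Hessian of $z\mapsto\rho_\nu(O_\nu z)$, a nonnegative definite matrix measure. Then

$$\partial_l\gamma_{\nu i}=H_{\nu,il}/b_{\nu i},\qquad \int f(O_\nu z)\,dH_{\nu,ii}(z)=b_{\nu i}.$$

On a ball $D$ centred at the origin we have $f\ge c_D>0$. The total variation of $H_{\nu,il}$ on $D$ is therefore at most

$$\{H_{\nu,ii}(D)H_{\nu,ll}(D)\}^{1/2}\le c_D^{-1}(b_{\nu i}b_{\nu l})^{1/2}.$$

If $l$ lies in a later block than $i$, it follows that $\partial_l\gamma_i=0$. Thus $\gamma_{(j)}$ depends only on $z_{(1)},\dots,z_{(j)}$.

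*Step 3:* Let $i_j$ be the first index of block $j$. Obtain $\psi_{(j)}$ from $\gamma_{(j)}$ by multiplying its $i$th component by $\lim b_{\nu i}/b_{\nu i_j}>0$. The Jacobian of $\psi_{(j)}$ with respect to $z_{(j)}$ is the limit of the $j$th diagonal block of $H_\nu/b_{\nu i_j}$. It is therefore symmetric and nonnegative definite.

By Fubini's theorem, applied with a countable dense family of test functions, the same is true for almost every fixed value of the earlier blocks. For each such value $\psi_{(j)}$ is the gradient of a finite convex function $G_j$ of $z_{(j)}$, which we take to vanish at $z_{(j)}=0$. It is jointly measurable, being the pointwise limit of line integrals of the mollifications of $\psi_{(j)}$ in $z_{(j)}$. Put $G_j=0$ on the exceptional set.

In the original coordinates $\psi$ is a nonsingular matrix times $g$. It is thus a stagewise score with $\Omega(\psi)=Egg^T\preceq\Omega$. ∎

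*Proof of Theorem 3.4.* Put $d=p-u$ and $U_j=Th_j$. By (2.1), $e_l^TU_j=0$ for $l\ge d+j$. Since $U$ has rank $u$, there are vectors $w_i$ with $w_i^TU_j=\delta_{ij}$. For small $\eta>0$ use the basis

$$v_l=e_l\quad(l\le d),\qquad v_{d+j}=e_{d+j}+\eta w_j\quad(j\le u),$$

with coordinates $t_l$ and functions $\kappa_l$ as in (2.4). As $\eta\to0$, $t_l\to z_l$ and the $\kappa_l$ stay bounded.

Approximating $h_j$ by bounded continuous functions and making a diagonal choice, we find centred functions $h_j^\eta$ of $t_1,\dots,t_{d+j-1}$ with $h_j^\eta\to h_j$ in $L^2$. Define

$$g_j=h_j^\eta+\sum_{l=1}^p v_l^T(U_j-Th_j^\eta)\,\kappa_l .$$

Then $Tg_j=U_j$ exactly, and $g_j\to h_j$ in $L^2$. The coefficient of $\kappa_l$ is $0$ for $l>d+j$ and $\eta$ for $l=d+j$. So $g_j$ depends only on $t_1,\dots,t_{d+j}$ and increases in the last of these.

Hence $\psi=(\kappa_1,\dots,\kappa_d,g_1,\dots,g_u)$ is a stagewise score with blocks of size one. In the new basis its matrix $W$ is triangular with diagonal $1,\dots,1,\eta,\dots,\eta$. By (2.3), $U^T\Omega(\psi)U=Egg^T$. Apply Theorem 3.1(i) for each $\eta$, and then let $\eta\to0$. ∎

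## APPENDIX B

*Proof of Theorem 3.3.* If $f$ is log-concave, $-\log f$ is a convex loss with $\Omega=\mathcal I^{-1}$, which is least by (2.2).

Conversely, let $\Omega$ be the least element of $\mathcal A$. By Theorem 3.1, $\Omega=\Omega(\psi)$ for a stagewise score $\psi$ with $m$ blocks, and we work in its coordinates. Define a continuous bilinear form on $L^2$ by

$$Q(h,h')=E(hh')-(Th)^T\Omega\,Th',$$

and write $Q(h)=Q(h,h)$. Put $\xi=\psi-W\Omega s$. For all $b\in R^p$ and $h\in L^2$,

$$Q(b^T\psi)=0,\qquad Q(b^T\psi,h)=E(h\,b^T\xi). \tag{B.1}$$

*Step 1: $Q\ge0$ on every $\mathcal M_v$.* Let $h\in\mathcal M_v$ and $a=Th$. If $a^Tv>0$, then (3.2) gives $a^T\Omega a\le\sigma^2(a)\le\|h\|^2$. If $a^Tv=0$, apply this to $h+\eta\arctan(v^Tz)$ and let $\eta\downarrow0$.

*Step 2: Let $v\neq0$, and let block $j$ be its first nonzero block. Then*

$$E(h\,\xi_{(i)})=0\quad\text{for all }i\le j\text{ and all }h\in L^2\text{ constant along }v. \tag{B.2}$$

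Let $\pi$ be the orthogonal projection on $v^\perp$, and put $\zeta=v_{(j)}^T\psi_{(j)}$. Then $\zeta\in\mathcal M_v$. Let $\mathcal L$ be the subspace of $L^2$ consisting of functions of $(\pi,\zeta)$.

If $h=F(\pi,\zeta)$, with $F$ smooth and compactly supported, then $\zeta\pm\eta h\in\mathcal M_v$ for small $\eta$. Step 1 and $Q(\zeta)=0$ give

$$2\eta^2Q(h)=Q(\zeta+\eta h)+Q(\zeta-\eta h)\ge0 .$$

Such functions are dense in $\mathcal L$, so $Q$ is nonnegative definite on $\mathcal L$.

The components of $\psi_{(i)}$ with $i<j$ are constant along $v$, so they belong to $\mathcal L$. The same is true of the components of $\psi_{(j)}$ as regards membership in $\mathcal L$, for the following reason. Suppose that a convex function $G$ is differentiable at $t$ and $t'$, and that

$$\{\nabla G(t)-\nabla G(t')\}^T(t-t')=0 .$$

Then both tangent inequalities between $t$ and $t'$ are equalities. So $\nabla G(t)$ is a subgradient at $t'$, and $\nabla G(t)=\nabla G(t')$. Applied to $G_j$, this shows that outside a null set $\psi_{(j)}$ is constant on each fibre of $(\pi,\zeta)$. Its conditional law given $(\pi,\zeta)$ is therefore degenerate, as required.

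By (B.1) all these components have $Q=0$. The Cauchy–Schwarz inequality for $Q$ on $\mathcal L$ makes them $Q$-orthogonal to $\mathcal L$. Since $\mathcal L$ contains the functions constant along $v$, (B.2) follows from (B.1).

*Step 3: $W^{-1}\psi=\mathcal I^{-1}s$.* Suppose first that the last block has dimension at least two. Every $\theta\in R^p$ is then orthogonal to some nonzero $v$ supported on that block. Taking $h=\cos(\theta^Tz)$ and $h=\sin(\theta^Tz)$ in (B.2) shows that the Fourier transform of $f\xi$ vanishes. So $\psi=W\Omega s$. Multiplying by $s^T$ and taking expectations gives $\Omega=\mathcal I^{-1}$, which proves the claim.

Now suppose that the last block has dimension one. Since $p\ge2$, we have $m\ge2$. Every $\theta$ with $\theta_p\ne0$ is orthogonal to a vector $v=e_{p-1}+te_p$, whose first nonzero block is $m-1$. By (B.2) and continuity of Fourier transforms, $\xi_1=\dots=\xi_{p-1}=0$. Thus $\psi_1,\dots,\psi_{p-1}$ lie in $\mathcal S=\{\lambda^Ts:\lambda\in R^p\}$ and are $Q$-orthogonal to all of $L^2$.

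These functions are linearly independent and constant along $e_p$. By (2.1) they are orthogonal to $s_p$, so together with $s_p$ they span $\mathcal S$. Write $\psi_1=\lambda^Ts$, with $\lambda\neq0$. Because $s$ is a gradient,

$$\partial_\lambda s_p=\partial_{e_p}(\lambda^Ts)=0 .$$

So $s_p\in\mathcal M_\lambda$, and $Q(s_p)\ge0$ by step 1. It follows that $Q\ge0$ on $\mathcal S$, that is, $\mathcal I-\mathcal I\Omega\mathcal I\succeq0$. Hence $\Omega\preceq\mathcal I^{-1}$, and (2.2) proves the claim.

*Step 4: $f$ is log-concave.* Mollify the identity of step 3 and differentiate. At each point this gives

$$\mathcal I^{-1}H=W^{-1}J,$$

where $H$ is the Hessian of the mollification of $-\log f$ and $J$ is the Jacobian of the mollification of $\psi$. Both $W$ and $J$ are block lower triangular. Their diagonal blocks are symmetric, p.d. for $W$ and nonnegative definite for $J$. So $W^{-1}J$ has nonnegative eigenvalues.

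The symmetric matrix $\mathcal I^{-1/2}H\mathcal I^{-1/2}$ has the same eigenvalues, whence $H\succeq0$. Every mollification of the continuous function $-\log f$ is thus convex, and so is $-\log f$. ∎

## APPENDIX C

*Proof of Theorem 5.1.* Write $\tilde O(n^{-\alpha})$ for a term that is $O_P(\ell^Nn^{-\alpha})$ for some constant $N$.

*Step 1:* Let $\rho^\circ(z)=(1+|z|^2)^{1/2}$. The function $\mu\mapsto E\{\rho^\circ(\varepsilon-\mu)-\rho^\circ(\varepsilon)\}$ is strictly convex and coercive. Moving its minimizer into the intercept changes neither $\mathcal A$ nor $C\beta$, so we may assume that $\rho^\circ$ is a smooth loss. The preliminary fit then has error $O_P(n^{-1/4})$. As the design is bounded, its residuals differ from the errors by $O_P(n^{-1/4})$ uniformly.

Let $m_j,\Phi_j,W_j,\Omega_j$ be the population versions of the quantities in section 5. By the derivative bounds and Chebyshev's inequality, the errors in $\hat m_j$, $\hat\Phi_j$ and $\hat W_j$ are $\tilde O(n^{-1/4})$, uniformly over the at most $\ell$ candidates. Hence $\hat\Omega_j-\Omega_j=\tilde O(n^{-1/4})$ uniformly over the retained ones, and with probability tending to one these all have $\Omega_j\in\mathcal A$.

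Every smooth loss is a locally uniform limit of functions $\varrho_j$ with a common Lipschitz constant. Their gradients converge pointwise by convexity, and hence in $L^2$. By Theorem 3.1(i), the matrices $\Omega_j$ with $W_j$ nonsingular are therefore dense in $\mathcal A$. Each fixed $j$ of this kind also has $\Phi_j$ nonsingular, so it is retained with probability tending to one. This proves the first assertion.

*Step 2:* Condition on the first $n'$ observations, and put $W=W_{\hat\jmath}$. The convex function $\mu\mapsto E\{\hat\rho(\varepsilon-\mu)-\hat\rho(\varepsilon)\}$ has gradient $\tilde O(n^{-1/4})$ at zero. Its Hessian there is $W$, which exceeds $(2\ell)^{-1}I$ with probability tending to one, and its third derivatives are $O(\ell)$. It therefore has a minimizer $\mu_n=\tilde O(n^{-1/4})$.

Let $\beta_n$ be $\beta$ with $\mu_n$ added to the intercept, so that $C\beta_n=C\beta$. Put

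$$V_n=n^{-1}\sum_{k>n'}x_kx_k^T,\qquad S_n=n^{-1}\sum_{k>n'}x_k\nabla\hat\rho(\varepsilon_k-\mu_n)^T .$$

Then $V_n\to V$. The terms of $S_n$ are conditionally independent and centred, so $S_n=\tilde O(n^{-1/2})$.

At $\beta_n$, the final objective divided by $n$ has gradient $-S_n$ and Hessian $V_n\otimes W+\tilde O(n^{-1/4})$. Its third derivatives are $O(\ell)$ everywhere. By convexity, with probability tending to one it has a unique minimizer, at distance $\tilde O(n^{-1/2})$ from $\beta_n$. Taylor's formula gives

$$\hat\beta-\beta_n=V_n^{-1}S_nW^{-1}+\tilde O(n^{-3/4}). \tag{C.1}$$

*Step 3:* The conditional covariance of $W^{-1}\nabla\hat\rho(\varepsilon-\mu_n)$ is $\hat\Omega+\tilde O(n^{-1/4})$, and both $\hat\Omega$ and $\hat\Omega^{-1}$ are $\tilde O(1)$. By (C.1), the matrix (5.1) is, up to $o_P(1)$, a sum of conditionally independent centred terms. These are uniformly $\tilde O(n^{-1/2})$, and their total covariance tends to the identity. The Lindeberg–Feller theorem completes the proof. ∎
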